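# Experimenting in Finite Markets: Minimax Regret under Equilibrium Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wager and Xu showed that a platform can learn its best supply-side payment from small random perturbations, even though suppliers interfere with one another. Their guarantee sends the number of suppliers $n$ to infinity while holding the number of days $T$ fixed. We determine the minimax regret when both are finite and the cost of experimenting is included. If the conditional variance of per-supplier demand is bounded by $v\ge 1/n$, the regret per supplier is, up to constant factors,
$$\log T+\min\Big\{\sqrt T,\ \sqrt{T/n}\,\log(e+T/n)+Tv^2\Big\}.$$
The upper bound holds for every sequence of hidden market states. It uses a new design that randomizes the size of the perturbations and combines individual with market-wide shocks. The lower bound holds for all adaptive policies.

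*Keywords:* experimental design, interference, minimax regret, finite market.

## 1 Introduction

Randomized experiments are the usual way for a platform to evaluate a change in payments. When suppliers compete for the same demand, however, such experiments can mislead. A raise given to one supplier leaves her workload unchanged, whereas a raise given to everyone attracts competitors and reduces it. Wager and Xu (2021) showed how to correct for this feedback in a very large market. Their correction is nonlinear, which causes a difficulty when the market is finite.

**Example 1 (Noise that does not average out).** Suppose each of $n$ drivers is offered $p\pm\zeta$ at random. This costs about $\zeta^2$ per driver and measures the individual payment sensitivity $\Delta$ with variance about $1/(n\zeta^2)$. The market-wide sensitivity is $\Delta/(1+\kappa\Delta)$, where $\kappa$ measures congestion. Plugging in the noisy estimate therefore creates a bias of about $1/(n\zeta^2)$. Pooling days before applying the formula does not help, because $\Delta$ changes with a hidden daily state. Heuristically, the regret then contains $T\{\zeta^2+(n\zeta^2)^{-2}\}\ge Tn^{-2/3}$, which is linear in $T$.

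### 1.1 Guarantees in the Mean-Field Limit

Wager and Xu prove that their estimate of the utility gradient is consistent as $n\to\infty$. They deduce that gradient ascent has a daily regret decaying like $1/t$, and hence cumulative regret of order $\log T$, when $n\to\infty$ with $T$ fixed. They bound the cost of the perturbations separately. These results do not say how long logarithmic regret can last in a market of a given size, or what replaces it afterwards.

### 1.2 Guarantees in a Finite Market

We answer both questions with matching upper and lower bounds (Theorems 3 and 5). When demand fluctuates on the usual scale $\sqrt n$ around what suppliers expect, so that $v\asymp1/n$, there are four regimes.

| Horizon | Minimax regret per supplier |
|---|---|
| $T\lesssim n(\log n/\log\log n)^2$ | $\log T$ |
| from there to $n^3\log^2n$ | $\sqrt{T/n}\,\log(T/n)$ |
| from there to $n^4$ | $T/n^2$ |
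| $T\gtrsim n^4$ | $\sqrt T$ |

Like Wager and Xu, we let the hidden states form an arbitrary sequence and ask only for two bounded derivatives of the choice functions. Section 5 lists the respects in which our regularity conditions are stronger than theirs.

### 1.3 Related Work

The model, the gradient formula (5) and the idea of local experimentation are due to Wager and Xu (2021). Small perturbations have since been used for markets cleared by prices (Munro, Wager and Xu, 2021), for competing strategic agents (Sahoo and Wager, 2022) and for queues (Li et al., 2023). Those papers establish consistency or limit distributions. Viviano and Rudder (2020) obtain fast regret rates under unknown interference, but need several comparable clusters observed at the same time. We know of no earlier characterization of regret jointly in $n$ and $T$ for a single market with hidden states.

The $\sqrt T$ rate is familiar from bandit optimization (Shamir, 2013) and dynamic pricing (Broder and Rusmevichientong, 2012; Keskin and Zeevi, 2014). Our lower bounds use the uninformative-price argument of Broder and Rusmevichientong. The obstacle in Example 1 is an incidental parameter problem (Neyman and Scott, 1948).

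Our design borrows several tools. Kernel-weighted perturbations go back to Polyak and Tsybakov (1990). Estimating a reciprocal through an exponential auxiliary variable and a product of independent factors is known in simulation (see Lyne et al., 2015). Sampling one term of a telescoping sum is the randomized multilevel method (Rhee and Glynn, 2015), which Asi et al. (2021), among others, apply to gradients. The analysis of the gradient steps follows Hazan, Agarwal and Kale (2007) and Lacoste-Julien, Schmidt and Bach (2012). What is new is the construction of market experiments that carry out these operations at optimal cost, and the proof of optimality.

## 2 Designing Experiments for a Finite Market

Gradient ascent does not need an accurate gradient on any one day. It needs an estimate with small bias and controlled variance. Two ideas make such an estimate cheap.

The first is to randomize the size of the perturbation. If $\xi$ is standard exponential, then $\mathbb E e^{-\kappa\Delta\xi}=1/(1+\kappa\Delta)$. When payments are perturbed by about $\pm\xi/\sqrt n$, a product over suppliers estimates $e^{-\kappa\Delta\xi}$ with bounded variance. This corrects the bias in Example 1 at a cost of order $1/n$ per supplier.

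The slope so measured is an average over a window of width $n^{-1/2}$, and over long horizons it must be refined. A refinement of $\Delta$ enters the gradient with weight $\beta^2$, where $\beta=1/(1+\kappa\Delta)$ is unknown and changes daily. The second idea is to let the market supply this weight. A market-wide shock $\delta$ moves each supplier's effective payment by about $\beta\delta$. A second difference in $\delta$ therefore carries the factor $\beta^2$ automatically.

## 3 Model: A Finite Market with Centralized Pricing

**Demand and matching.** There are $n$ potential suppliers. A state $a$ specifies the law of scaled demand $\bar D=D/n$ and an average choice function $f_a:[0,\infty)\to[0,1]$. Suppliers know the state and the platform does not. With demand $d$ and $x$ active suppliers, each active supplier serves $\Omega(d,x)$ in expectation and the platform earns revenue $R(d,x)$. Both functions are known. For $X\sim\mathrm{Bin}(n,\mu)$ and $X'\sim\mathrm{Bin}(n-1,\mu)$, put
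$$Q(d,\mu)=\mathbb E\,\Omega(nd,X),\quad G(d,\mu)=\tfrac1n\mathbb E R(nd,X),\quad W(d,\mu)=\mathbb E\,\Omega(nd,1+X'),\quad M=\mu W.$$
For these four functions, a subscript $a$ denotes averaging over $d=\bar D$ in state $a$.

**Supplier choices.** The platform announces a distribution $\pi$ on a compact interval $J\subset(0,\infty)$ and draws payments $P_i$ independently from it. The equilibrium participation rate $\mu_a(\pi)$ solves
$$\mu=\int f_a(PQ_a(\mu))\,d\pi(P).\tag{1}$$
Under the assumptions below the right side is continuous and nonincreasing in $\mu$, so there is exactly one solution. Supplier $i$ is active, written $Z_i=1$, with probability $r(P_i)$, where $r(P)=f_a(PQ_a(\mu_a(\pi)))$. Given $a$ and $\pi$, the pairs $(P_i,Z_i)$ are independent of each other, of $D$ and of earlier days. The platform observes these pairs and $D$.

**Utility.** Expected revenue minus payments, per supplier, is
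$$u_a(\pi)=G_a(\mu)-W_a(\mu)\int P\,r(P)\,d\pi(P),\qquad \mu=\mu_a(\pi).\tag{2}$$
We write $u_a(p)$ and $\mu_a(p)$ when $\pi$ is the point mass at $p$. No limit in $n$ is taken.

Fix a compact interval $I$ in the interior of $J$, a compact interval $\mathcal D\subset(0,\infty)$, and positive constants $\mu_0,\sigma,C_0$. Let $v\in[1/n,1]$.

**Assumption 1.** The function $\Omega(d,x)$ is nonincreasing in $x$. For $d\in\mathcal D$ and $x\le n$ we have $0\le\Omega(nd,x)\le C_0$ and $|R(nd,x)|\le C_0n$. On $\mathcal D\times[\mu_0,1]$ we have $Q\ge1/C_0$, and $Q,G,W$ have continuous partial derivatives up to order three, bounded by $C_0$.

The derivative bounds hold uniformly in $n$ when $\Omega(d,x)$ and $R(d,x)/x$ are smooth functions of $d/x$ with bounded derivatives, as in the queueing example of Wager and Xu. Indeed, a $k$th derivative in $\mu$ is $n(n-1)\cdots(n-k+1)$ times an expected $k$th difference, and the event $X<n\mu_0/2$ is exponentially unlikely.

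**Assumption 2.** In every state:

1. $\bar D\in\mathcal D$ and $\operatorname{Var}(\bar D)\le v$.
2. $f_a$ is nondecreasing and twice differentiable, with $|f_a'|,|f_a''|\le C_0$.
3. $\mu_a(\pi)\ge2\mu_0$ for every $\pi$ on $J$.
4. $u_a(p)$ is $\sigma$-strongly concave on $I$.

**Objective.** A policy chooses $\pi_t$ from past observations and its own randomization. For a fixed sequence of states $a_1,\dots,a_T$, its regret is
$$\mathrm{Reg}_T=\max_{p\in I}\sum_{t=1}^T\big\{u_{a_t}(p)-\mathbb E\,u_{a_t}(\pi_t)\big\}.\tag{3}$$
This charges the platform for its perturbations. Constants $c,C,n_0$, and those in $O(\cdot)$, depend only on $I,J,\mathcal D,\mu_0,\sigma,C_0$.

### 3.1 The Response to Small Perturbations

Fix $a$ and $p\in I$, and let $m=\mu_a(p)$. Let $F(y)=f_a(yQ_a(m))$, continued along its tangent to $y<0$, so that $F'$ is bounded and Lipschitz on $\mathbb R$. Define
$$\Delta=F'(p),\qquad \kappa_a=-\frac{pQ_a'(m)}{Q_a(m)},\qquad \beta=\frac1{1+\kappa_a\Delta}\in(0,1],\qquad B_a=G_a'(m)-pM_a'(m),$$
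and $H(y,\zeta)=\frac12\{F(p+y+\zeta)-F(p+y-\zeta)\}$.

**Lemma 1.** *Let $\pi$ have mean $p+\delta$ and satisfy $\int(P-p)^2d\pi\le\tau^2$. Then*
$$\mu_a(\pi)=m+\Delta\beta\delta+O(\tau^2),\qquad u_a(\pi)=u_a(p)+u_a'(p)\delta+O(\tau^2),\tag{4}$$
*where*
$$u_a'(p)=B_a\Delta\beta-M_a(m).\tag{5}$$
*If also $|\zeta|\le\tau$ and $p+\delta\pm\zeta\in J$, then*
$$\tfrac12\{r(p+\delta+\zeta)-r(p+\delta-\zeta)\}=H(\beta\delta,\zeta)-\frac{(1-\beta)\Delta}{p}\,\delta\zeta+O(\tau^3).\tag{6}$$

## 4 Learning via Multiscale Experimentation

We first build a gradient estimate and use it for learning. We then show that the resulting regret cannot be improved. Proofs are in the appendices.

### 4.1 Estimating Utility Gradients

Let $N=\lfloor n/3\rfloor$ and $h_j=2^{-j}N^{-1/2}$. Fix three disjoint groups $\mathcal G_0,\mathcal G_1,\mathcal G_2$ of $N$ suppliers. The groups affect only the estimator, not the payments. Choose $\varrho>0$ with $I+[-2\varrho,2\varrho]\subset J$, and write $[y]$ for $y$ clipped to $[-\varrho,\varrho]$. The $\varepsilon_i$ below are independent uniform signs.

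Let $\Theta(d,\mu)$ be the vector $(-p\,\partial_\mu Q/Q,\ \partial_\mu G-p\,\partial_\mu M,\ M)$, multiplied by a smooth nonnegative cutoff in $\mu$ that equals $0$ on $[0,\mu_0]$ and $1$ on $[2\mu_0,1]$. With $\hat\mu$ the mean of $Z_i$ over $\mathcal G_0$, set
$$(\hat\kappa,\hat B,\hat M)=\Theta(\bar D,\hat\mu).$$
These estimates are bounded, and $\hat\kappa\ge0$.

Write $\mathcal Fk(s)=\int k(x)e^{isx}dx$. Fix a real even Schwartz function $\varphi$ with $\mathcal F\varphi=1$ on $[-1,1]$ and $\mathcal F\varphi=0$ outside $[-2,2]$. Define real even Schwartz functions $k,\psi$ and odd ones $k_0,k_1$ by
$$\mathcal Fk(s)=s^2\mathcal F\varphi(s/4),\qquad \mathcal F\psi(s)=\frac{\mathcal F\varphi(s/2)-\mathcal F\varphi(s)}{s^2},\qquad k_0=-\varphi',\qquad k_1=-\psi'.$$

**Level 0.** Independently draw a standard exponential $\xi$ and a variable $z$ with density proportional to $|k_0|$. Put $\chi=\|k_0\|_1\operatorname{sign}k_0(z)$, $\zeta_1=[h_0\xi]$ and $\zeta_2=[h_0z]$. Give each supplier an independent uniform label $\iota_i\in\{1,2\}$ and the payment $P_i=p+\varepsilon_i\zeta_{\iota_i}$. With $Y_{il}=2\varepsilon_iZ_i\mathbf 1\{\iota_i=l\}$, compute
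$$\Pi=\prod_{i\in\mathcal G_1}(1-\hat\kappa h_0Y_{i1}),\qquad S_1=h_0\sum_{i\in\mathcal G_2}Y_{i1},\qquad S_2=\chi h_0\sum_{i\in\mathcal G_2}Y_{i2},$$
$$\hat\Gamma_0=\hat B\Big\{\frac{1-\Pi}{\hat\kappa}+\Pi\,(\xi S_2-S_1)\Big\}-\hat M.$$
The quotient is a polynomial in $\hat\kappa$, so it is also defined at $\hat\kappa=0$.

**Level $j\ge1$.** Let $h=h_{j-1}$. Independently draw $x$ and $z$ with densities proportional to $|k|$ and $|k_1|$, and put $\chi=\|k\|_1\|k_1\|_1\operatorname{sign}\{k(x)k_1(z)\}$. Offer $P_i=p+[hx]+\varepsilon_i[hz]$ and compute
$$\hat\Gamma_j=\frac{\chi\hat B}{hN}\sum_{i\in\mathcal G_1}\varepsilon_iZ_i.$$

The *design of depth $L$* runs level $j\in\{0,\dots,L\}$ with probability $w_j=\frac34\,4^{j-L}$ and reports $\hat\Gamma=\hat\Gamma_j/w_j$. With the remaining probability it pays everyone $p$ and reports $\hat\Gamma=0$.

**Theorem 2.** *Under Assumptions 1 and 2, for $n\ge n_0$, every state $a$, every $p\in I$ and every $L\ge0$,*
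$$|\mathbb E\hat\Gamma-u_a'(p)|\le C\Big(\frac{2^{-L}}{\sqrt n}+v\Big),\qquad \mathbb E\hat\Gamma^2\le C(L+1)4^L,\qquad |u_a(p)-\mathbb Eu_a(\pi)|\le \frac{C(L+1)}{4^Ln}.$$

The expected daily cost, summed over all $n$ suppliers, is thus bounded. The plug-in estimator of Wager and Xu, by contrast, requires $n\zeta^2\to\infty$.

### 4.2 A First-Order Algorithm

Define
$$\mathcal E(t)=\min\Big\{\sqrt t,\ \sqrt{t/n}\,\log(e+t/n)+tv^2\Big\}.$$
Start from any $p_1\in I$. On day $t$, do the following.

1. If $\mathcal E(t)<\sqrt t$, run the design of depth $\max\{0,\lfloor\log_{16}(t/n)\rfloor\}$ at $p_t$, and call its output $\hat g_t$.
2. Otherwise draw $\delta=\pm\varrho t^{-1/4}$ with a uniform sign and pay everyone $p_t+\delta$. With $X=\sum_iZ_i$, set $\hat g_t=\{R(D,X)-(p_t+\delta)X\Omega(D,X)\}/(n\delta)$.
3. Let $p_{t+1}$ be the projection of $p_t+4\hat g_t/\{\sigma(t+1)\}$ onto $I$.

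The algorithm does not need to know $T$.

**Theorem 3.** *Under Assumptions 1 and 2, for $n\ge n_0$, $T\ge2$ and every sequence of states,*
$$\mathrm{Reg}_T\le C\{\log T+\mathcal E(T)\}.$$
*Moreover, for every $p\in I$,*
$$\frac1T\sum_{t=1}^Tt\,\{u_{a_t}(p)-\mathbb Eu_{a_t}(\pi_t)\}\le C\{1+\mathcal E(T)\}.\tag{7}$$

Inequality (7) is the finite-market counterpart of the learning theorem of Wager and Xu. Its right side stays bounded for all $T\le\min\{n,v^{-2}\}$.

**Corollary 4.** *If the states $A_t$ are i.i.d. and $p^*$ maximizes $\mathbb Eu_{A_1}(p)$ over $I$, then $\mathbb E(p_{T+1}-p^*)^2\le C\{1+\mathcal E(T)\}/T$.*

### 4.3 The Unavoidable Cost of Experimentation

For the lower bounds we use the market
$$\Omega(d,x)=\frac d{d+x},\qquad R(d,x)=3x\,\Omega(d,x),\qquad J=[\tfrac12,\tfrac32],\quad I=[\tfrac34,\tfrac54],\quad\mathcal D=[1,2].\tag{8}$$
This is the queueing example of Wager and Xu with capacity two and linear revenue.

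**Theorem 5.** *There are absolute constants $\mu_0,\sigma,C_0,c,n_0$ with the following property. In the market (8), for all $n\ge n_0$, $T\ge2$ and $v\in[1/n,1]$, and for every policy, some sequence of states satisfying Assumption 2 has*
$$\mathrm{Reg}_T\ge c\{\log T+\mathcal E(T)\}.$$
*The bound already holds on average over i.i.d. states from a suitable distribution.*

Each term has its own source. The term $\log T$ is the price of learning how often each state occurs. The term $\sqrt{T/n}\,\log(e+T/n)$ is the price of learning slopes across many scales. The term $Tv^2$ arises because the platform cannot tell, without moving the equilibrium, how much of the variation in demand suppliers had anticipated.

### 4.4 Comparison with Global Experimentation

Call a policy *global* if every $\pi_t$ is a point mass. Wager and Xu assess such policies by appeal to lower bounds for generic bandit problems. The same bound holds within the market model.

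**Proposition 6.** *In the setting of Theorem 5, every global policy has $\mathrm{Reg}_T\ge c\sqrt T$ for some sequence of states, even if demand is constant.*

Hence, as $T\to\infty$, randomizing across suppliers improves the order of the minimax regret if and only if $Tv^4\to0$. For $v\asymp1/n$ this means $T=o(n^4)$.

## 5 Generalizations and Limitations

The factor $\log(e+T/n)$ is tied to having only two derivatives.

**Proposition 7.** *If Assumption 2 also requires $f_a''$ to be $C_0$-Lipschitz, then Theorems 3 and 5 hold with the factor $\log(e+t/n)$ deleted from $\mathcal E(t)$. The upper bound is attained by a variant of the algorithm that uses no level above 0.*

Our regularity conditions are stronger than those of Wager and Xu in four respects. Scaled demand is bounded. Participation is bounded away from zero. Concavity is imposed on the finite-market utility. Finally, we bound derivatives of $Q,G,W$, where they allow an unstructured $o(n^{-1/2})$ error in the allocation rule. Our guarantees also hold in expectation, whereas theirs hold in probability in the limit.

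The lower bounds place no limit on the number of distinct states, and faster rates may be possible when there are few. If the demand variance is of smaller order than $1/n$, Theorem 3 applies with $v=1/n$. It remains sharp for $T\lesssim n^3\log^2n$, because the constructions for that range use constant demand. We do not determine the rate for longer horizons in that case.

## 6 Discussion

The mean-field limit suggests that local experiments deliver gradients at no cost. In a finite market with $v\asymp1/n$, this picture is accurate for a number of days slightly larger than the number of suppliers. Local experiments remain useful until about day $n^4$, and the optimal design uses them less and less often as time passes. Extending the analysis to vectors of payments and to linked submarkets is a natural next step.

## References

- Asi, H., Carmon, Y., Jambulapati, A., Jin, Y. and Sidford, A. (2021). Stochastic bias-reduced gradient methods. arXiv:2106.09481.
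- Broder, J. and Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. *Operations Research* 60.
- Hazan, E., Agarwal, A. and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69.
- Keskin, N. B. and Zeevi, A. (2014). Dynamic pricing with an unknown demand model. *Operations Research* 62.
- Lacoste-Julien, S., Schmidt, M. and Bach, F. (2012). A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.
- Li, S., Johari, R., Kuang, X. and Wager, S. (2023). Experimenting under stochastic congestion. arXiv:2302.12093.
- Lyne, A.-M., Girolami, M., Atchadé, Y., Strathmann, H. and Simpson, D. (2015). On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods. *Statistical Science* 30.
- Munro, E., Wager, S. and Xu, K. (2021). Treatment effects in market equilibrium. arXiv:2109.11647.
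- Neyman, J. and Scott, E. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.
- Polyak, B. and Tsybakov, A. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission* 26.
- Rhee, C.-H. and Glynn, P. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research* 63.
- Sahoo, R. and Wager, S. (2022). Policy learning with competing agents. arXiv:2204.01884.
- Shamir, O. (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*.
- Viviano, D. and Rudder, J. (2020). Policy design in experiments with unknown interference. arXiv:2011.08174.
- Wager, S. and Xu, K. (2021). Experimenting in equilibrium. *Management Science* 67. arXiv:1903.02124.

## Appendix A: Proofs of Main Results

### A.1 Proof of Lemma 1

Write $\mu=\mu_a(\pi)$ and $\lambda=Q_a(\mu)/Q_a(m)$, so that $r(P)=F(\lambda P)$. The left side of (1) minus its right side increases in $\mu$ with slope at least one, and is $O(\tau)$ at $m$. Hence $\mu-m=O(\tau)$ and
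$$p(\lambda-1)=-\kappa_a(\mu-m)+O(\tau^2).$$
Expanding $F$ at $p$ in (1) gives $\mu-m=\Delta\{\delta-\kappa_a(\mu-m)\}+O(\tau^2)$. This is the first part of (4).

Next, $\int Pr\,d\pi=p\mu+\int(P-p)r\,d\pi=p\mu+\delta m+O(\tau^2)$. By (2),
$$u_a(\pi)=u_a(p)+B_a(\mu-m)-M_a(m)\delta+O(\tau^2).$$
This gives (5) and the rest of (4).

Finally, $\kappa_a\Delta\beta=1-\beta$. Therefore $\lambda(p+\delta)=p+\beta\delta+O(\tau^2)$ and $\lambda\zeta=\zeta-(1-\beta)\delta\zeta/p+O(\tau^3)$. Equation (6) follows because $\partial_yH=O(|\zeta|)$ and $\partial_\zeta H=\Delta+O(|y|+|\zeta|)$. ∎

### A.2 Proof of Theorem 2

We use the following lemma, proved in Appendix B.1.

**Lemma 8.** *Condition on $\pi$ and let $\mu=\mu_a(\pi)$. For every twice continuously differentiable $\Psi$ on a box containing the range of $\Theta$ and the point $(\kappa_a,B_a,M_a(m))$,*
$$|\mathbb E\Psi(\hat\kappa,\hat B,\hat M)-\Psi(\kappa_a,B_a,M_a(m))|\le C\|\Psi\|_{C^2}(v+|\mu-m|).$$
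*Also $\mathbb E\hat B=\tilde B(\mu)$, where $\tilde B$ depends only on $(a,p,n)$, has $C^2$ norm at most $C$, and satisfies $\tilde B(m)=B_a+O(v)$.*

Define the smoothed slope
$$\Delta_h=\int F'(p+hz)\varphi(z)\,dz=\frac1h\int H(0,hz)k_0(z)\,dz.\tag{9}$$
The second equality is integration by parts. Since $\int\varphi=1$ and $F'$ is Lipschitz, $\Delta_h=\Delta+O(h)$.

**Step 1: level 0.** We show that
$$\mathbb E\hat\Gamma_0=u_a'(p)+B_a\beta^2(\Delta_{h_0}-\Delta)+O(v),\qquad\mathbb E\hat\Gamma_0^2\le C.\tag{10}$$
Let $O^*(\cdot)$ hide a polynomial in $\xi+|z|$. Every such polynomial has finite expectation.

Given $(\xi,z)$, let $y$ and $x$ be the means of $S_1$ and $S_2$. Apply (6) with $\delta=0$ and $\tau=h_0(\xi+|z|)$. Since $Nh_0=1/h_0$,
$$y=y^\circ+O^*(h_0^2),\quad y^\circ=\frac{H(0,\zeta_1)}{h_0};\qquad x=x^\circ+O^*(h_0^2),\quad x^\circ=\frac{\chi H(0,h_0z)}{h_0}.$$
To remove the clipping in $x^\circ$ we used $|[t]-t|\le C|t|^3$. We have $0\le y,y^\circ\le C\xi$. Moreover $y^\circ$ does not depend on $z$, and $y^\circ=\xi\Delta+O^*(h_0)$.

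Now condition also on $D$ and the data of $\mathcal G_0$. The factors of $\Pi$ are independent, with variance at most $4\hat\kappa^2/N$. Their mean is $1-\hat\kappa y/N$, which lies in $[\frac12,1]$ for $n\ge n_0$ because $y/N\le h_0$. Thus
$$\operatorname{Var}\Pi\le(1+4\hat\kappa^2/N)^N-1\le C\hat\kappa^2,\qquad \mathbb E\frac{1-\Pi}{\hat\kappa}=\int_0^y(1-\hat\kappa s/N)^{N-1}ds\in[0,y].$$
The pair $(S_1,S_2)$ is independent of $\Pi$ and has bounded variances. The conditional second moment of $\hat\Gamma_0$ is therefore $O^*(1)$, which proves the second part of (10).

Put $K(\kappa,y)=\int_0^ye^{-\kappa s}ds$. Replacing the powers above by exponentials costs $O^*(1/n)$, as does replacing $(y,x)$ by $(y^\circ,x^\circ)$. So the conditional mean of $\hat\Gamma_0$ is
$$\hat B\big\{K(\hat\kappa,y^\circ)+e^{-\hat\kappa y^\circ}(\xi x^\circ-y^\circ)\big\}-\hat M+O^*(1/n).$$
By (4), $\mu-m=O^*(1/n)$. On averaging over $D$ and $\mathcal G_0$, Lemma 8 therefore replaces $(\hat\kappa,\hat B,\hat M)$ by $(\kappa_a,B_a,M_a(m))$ at cost $O^*(v)$. Averaging over $z$ replaces $x^\circ$ by $\Delta_{h_0}$, by (9). Both $y^\circ$ and $\xi\Delta_{h_0}$ equal $\xi\Delta+O^*(h_0)$, so Taylor's theorem turns the expression in braces into
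$$K(\kappa_a,\xi\Delta)+\xi e^{-\kappa_a\xi\Delta}(\Delta_{h_0}-\Delta)+O^*(1/n).$$
Finally, $\mathbb EK(\kappa_a,\xi\Delta)=\Delta\beta$ and $\mathbb E\,\xi e^{-\kappa_a\xi\Delta}=\beta^2$. With (5), this proves (10). By (4), the expected cost of level 0 is $O(1/n)$.

**Step 2: level $j\ge1$.** Let $h=h_{j-1}$. The function $\mathcal F\psi$ is supported in $[-4,4]$, where $\mathcal Fk(s)=s^2$. Since $0<\beta\le1$,
$$\mathcal Fk(\beta s)\,\mathcal F\psi(s)=\beta^2\{\mathcal F\varphi(s/2)-\mathcal F\varphi(s)\}.$$
Hence the image of the signed measure $k(x)\psi(z)\,dx\,dz$ under $(x,z)\mapsto\beta x+z$ has density $\beta^2\{2\varphi(2\,\cdot)-\varphi\}$. Integrate $F'(p+h\,\cdot)$ against it, integrate by parts in $z$, and use that $k_1$ is odd. This gives
$$\frac1h\iint H(\beta hx,hz)\,k(x)k_1(z)\,dx\,dz=\beta^2(\Delta_{h/2}-\Delta_h).\tag{11}$$

Condition on $(x,z)$, and put $\delta=[hx]$, $\zeta=[hz]$ and $\tau=h(|x|+|z|)$. The variables $\hat B$ and $\bar Y=N^{-1}\sum_{\mathcal G_1}\varepsilon_iZ_i$ are independent. By (4) and Lemma 8,
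$$\mathbb E\hat B=\tilde B(m)+\tilde B'(m)\Delta\beta\delta+O(\tau^2).$$
The mean of $\bar Y$ is given by (6), and in particular equals $\Delta\zeta+O(\tau^2)$. Therefore
$$\mathbb E[\hat B\bar Y\mid x,z]=\tilde B(m)H(\beta hx,hz)+b\,\delta\zeta+O(\tau^3),$$
where $b$ does not depend on $(x,z)$. We removed the clipping inside $H$. This is allowed because clipping occurs only if $\tau>\varrho$, and then every term is $O(\tau^3)$.

The term $\delta\zeta$ integrates to zero against $k(x)$, since $\delta$ is odd in $x$ and $k$ is even. By (11) and $\Delta_{h/2}-\Delta_h=O(h)$,
$$\mathbb E\hat\Gamma_j=B_a\beta^2(\Delta_{h_j}-\Delta_{h_{j-1}})+O(h^2+hv).\tag{12}$$
Also $\mathbb E[\bar Y^2\mid x,z]\le1/N+Ch^2z^2$, so $\mathbb E\hat\Gamma_j^2\le C4^j$. Since $\mathbb E\delta=0$, (4) shows that the expected cost is $O(4^{-j}/n)$.

**Step 3: combining the levels.** Summing (10) and (12) gives
$$\mathbb E\hat\Gamma=u_a'(p)+B_a\beta^2(\Delta_{h_L}-\Delta)+O(v)=u_a'(p)+O(h_L+v).$$
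The second moment is at most $C\sum_{j\le L}4^j/w_j$, and the cost is at most $C\sum_{j\le L}w_j4^{-j}/n$ in absolute value. These are the stated bounds. ∎

### A.3 Proof of Theorem 3

Let $b_t$, $V_t$ and $c_t$ bound the bias, second moment and cost on day $t$, conditionally on the past. We can take
$$b_t^2+V_t/t+c_t\le Ce_t,\qquad e_t=\{1+\mathcal E(t)\}/t.\tag{13}$$
In case 1 of the algorithm this follows from Theorem 2, since $L=0$ for $t<n$ and $4^L\asymp\sqrt{t/n}$ for $t\ge n$. In case 2, $\hat g_t$ has mean $\{u_{a_t}(p_t+|\delta|)-u_{a_t}(p_t-|\delta|)\}/(2|\delta|)$ and satisfies $|\hat g_t|\le C/|\delta|$. By (4), the left side of (13) is then $O(t^{-1/2})$.

Fix $p\in I$. Let $d_t=\mathbb E(p_t-p)^2$ and $\eta_t=4/\{\sigma(t+1)\}$. Projection onto $I$ does not increase the distance to $p$, so
$$\mathbb E[\hat g_t(p-p_t)]\le\frac{d_t-d_{t+1}}{2\eta_t}+\frac{\eta_tV_t}2.$$
Strong concavity and the inequality $b_t|p-p_t|\le b_t^2/\sigma+\sigma(p-p_t)^2/4$ give
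$$u_{a_t}(p)-\mathbb Eu_{a_t}(p_t)\le\mathbb E[\hat g_t(p-p_t)]+\frac{b_t^2}\sigma-\frac\sigma4d_t\le\frac\sigma8\{(t-1)d_t-(t+1)d_{t+1}\}+Ce_t.\tag{14}$$
By (13), the final bound also holds with $\pi_t$ in place of $p_t$ on the left.

Summed over $t\le T$, the terms in braces are at most zero. Since $\mathcal E(t)/\sqrt t$ is nondecreasing, $\sum_{t\le T}\mathcal E(t)/t\le2\mathcal E(T)$. This proves the first claim. If we multiply by $t$ before summing, the braces telescope to $-T(T+1)d_{T+1}$, while $\sum_{t\le T}te_t\le T\{1+\mathcal E(T)\}$. This proves (7). ∎

### A.4 Proof of Corollary 4

Take $p=p^*$ in (14) and average over the states. The left side becomes nonnegative, because $p_t$ is independent of $A_t$. Multiplying by $t$ and summing gives $\frac\sigma8T(T+1)\,\mathbb E(p_{T+1}-p^*)^2\le CT\{1+\mathcal E(T)\}$. ∎

### A.5 Proof of Theorem 5

In the market (8) we have $G=3M$. The functions $Q,W,M$ are Bernstein polynomials of smooth functions. They converge, uniformly and with all derivatives, to $d/(d+\mu)$, $d/(d+\mu)$ and $d\mu/(d+\mu)$ respectively. In particular, Assumption 1 holds.

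Call a state *central* if $\bar D\in[1,1+\eta_0]$ and $f_a$ is within $\eta_0$ of $x\mapsto3x/4$ in $C^2[\frac14,\frac54]$. We specify choice functions only on this interval, and extend them to nondecreasing $[0,1]$-valued functions with uniformly bounded first and second derivatives. For a law on states, write $\bar u=\mathbb Eu_A$. Throughout the lower bounds,
$$\delta^2=\int(P-1)^2d\pi .$$
The next two lemmas are proved in Appendices B.2 and B.3.

**Lemma 9.** *For small $\eta_0$ and large $n$, central states satisfy Assumption 2 apart from the variance bound, and $r(P)$ is bounded away from $0$ and $1$. For any law on central states, $|\bar u''|\le C$ on $J$, the maximizer $p^*$ of $\bar u$ is interior to $I$, and*
$$\bar u(p^*)-\bar u(\pi)\ge c\int(P-p^*)^2d\pi\quad\text{for every }\pi\text{ on }J.\tag{15}$$

With i.i.d. states, $\pi_t$ is independent of $A_t$. The average of (3) is therefore at least $\sum_t\mathbb E\{\bar u(p^*)-\bar u(\pi_t)\}$, which we call the regret under that law. It suffices to bound this quantity.

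**Lemma 10.** *Let two laws on central states satisfy $\bar u_0'(1)=0$ and $|\bar u_1'(1)|\ge\epsilon$. Suppose that, for every $\pi$ a policy may use, the distributions of one day's data satisfy $\mathrm{KL}(\mathbb P_0^\pi\,\|\,\mathbb P_1^\pi)\le K\delta^2$. Then under one of the two laws the policy has regret at least $c\min\{T\epsilon^2,1/K\}$.*

We often use *linear states*, for which $f_a(x)=m+s\{x/Q_a(m)-1\}$. At $p=1$ such a state has equilibrium $m$ and $\Delta=s$. By (5),
$$u_a'(1)=\frac{2M_a'(m)\,s}{1+\kappa_as}-M_a(m).\tag{16}$$
At $m=s=\frac12$ and $\bar D=1$, in the limit $n\to\infty$, this equals $0$ and has $s$-derivative $\frac12$.

All states below are within $O(\eta)$ of this one. We fix $\eta$ much smaller than $\eta_0$ and then take $n_0$ large. Constants may depend on $\eta$. In Steps 2 and 3 the slopes are centered at a free value $\bar s$. By (16) and the intermediate value theorem, we can and do choose $\bar s=\frac12+O(\eta)$ so that $\bar u_0'(1)=0$ exactly.

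**Step 1: the term $\log T$.** Take two linear states with $\bar D=1$, $m=\frac12$ and $s=\frac12\pm\eta$, occurring with probabilities $\theta$ and $1-\theta$. Let $p^*(\theta)$ be the optimal payment. By (16) and smoothness in $(p,s)$, we have $u_+'-u_-'\ge c$ on a neighborhood of $1$ containing every $p^*(\theta)$. Now
$$\bar u_\theta'(p^*(\theta'))=(\theta-\theta')\,(u_+'-u_-')(p^*(\theta')).$$
Since $|\bar u_\theta''|\le C$, it follows that $|p^*(\theta)-p^*(\theta')|\ge c|\theta-\theta'|$.

Let $\bar p_t$ be the mean of $\pi_t$, and let $\hat\theta_t$ minimize $|p^*(\cdot)-\bar p_t|$. By (15), the regret on day $t$ is at least $c\,\mathbb E(\hat\theta_t-\theta)^2$. The past data depend on $\theta$ only through $t-1$ Bernoulli($\theta$) variables. Under the uniform prior, the Bayes risk for estimating $\theta$ from these is $1/\{6(t+1)\}$. Summing over $t$ gives regret at least $c\log T$ for some $\theta$.

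**Step 2: the term $\sqrt{T/n}\,\log(T/n)$.** Suppose $en\le T\le n^4$. Set
$$h=\frac{(T/n)^{-1/4}}{\sqrt{n\log(T/n)}},\qquad \alpha=\eta h,\qquad \ell(y)=\frac12\log\frac{1/n+y^2}{h^2+y^2},\qquad b(y)=\alpha y\,\ell(y).$$
Let $\epsilon=b'(0)=\alpha\ell(0)$. We have $\frac14\le\ell(0)\asymp\log(T/n)$. Hence
$$\epsilon\le\eta/\sqrt n,\qquad \epsilon\le C\sqrt n\,\alpha,\tag{17}$$
where the first bound uses $h=e^{-\ell(0)}/\sqrt n$ and the second uses $T\le n^4$.

The function $\ell$ is positive and decreasing in $|y|$. Differentiation gives $|y\ell'|\le1$, $|\ell'|\le1/(2h)$ and $|y\ell''|\le1/h$. So $|b'|\le5\epsilon$ and $|b''|\le2\eta$.

Let $\bar D=1$ and $q=Q(1,\cdot)$. Draw a type $j$ uniformly from $\{-1,0,1\}$. If $j=\pm1$, draw $m$ from a fixed smooth density $g$ supported in $[\frac12-\eta,\frac12+\eta]$. If $j=0$, draw $m$ uniformly from $[\frac12-2\eta,\frac12+2\eta]$. Under the law indexed by $\theta\in[0,1]$, the choice function is
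$$f(x)=m+\gamma_j(x/q(m)),\qquad \gamma_j(y)=(\bar s+j\eta)(y-1)+\theta j\,b(y-1).$$
These states are central, and (16) holds for them with $s=s_j=\bar s+j(\eta+\theta\epsilon)$. Writing $\kappa=-q'/q$,
$$\partial_\theta\bar u_\theta'(1)=\frac{2\epsilon}3\int\partial_\mu M(1,m)\Big\{\frac1{(1+\kappa(m)s_1)^2}-\frac1{(1+\kappa(m)s_{-1})^2}\Big\}g(m)\,dm\le-c\epsilon.$$
Thus $|\bar u_1'(1)|\ge c\epsilon$. The next lemma, proved in Appendix B.4, shows that the information in the data is governed by $\alpha$, which is smaller than $\epsilon$ by a logarithmic factor.

**Lemma 11.** *For these laws and every $\pi$ on $J$, $\mathrm{KL}(\mathbb P_0^\pi\,\|\,\mathbb P_1^\pi)\le Cn\alpha^2\delta^2$.*

Both $T\epsilon^2$ and $1/(n\alpha^2)$ are of order $\sqrt{T/n}\,\log(T/n)$. Lemma 10 therefore gives regret of this order.

**Step 3: the term $\min\{Tv^2,\sqrt T\}$.** Fix $\eta'$ much smaller than $\eta$. Let $(m,s,w)$ denote the linear state in which $\bar D=1+\eta'$ with probability $w$, and $\bar D=1$ otherwise. Let $\mathcal B_1$ and $\mathcal B_2$ be the squares centered at $(\frac12,\bar s)$ with half-widths $\eta$ and $2\eta$. For $\epsilon\in[0,\frac12]$, mix the following two components equally:

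- *Background:* $(m,s)$ is uniform on $\mathcal B_2$, and independently $w$ is uniform on $\{0,1\}$.
- *Foreground:* $(m,s)$ has a fixed smooth density supported inside $\mathcal B_1$, and independently $w$ is uniform on $\{\epsilon,1-\epsilon\}$.

Law 0 has $\epsilon=0$. Law 1 has $\epsilon=\frac12\min\{v,T^{-1/4}\}$. Every state then has $\operatorname{Var}\bar D\le v$.

We first separate the gradients. Let $\Gamma(w)$ denote (16) for fixed $(m,s)$. In the limit $n\to\infty$ we have $M_w(\mu)=\mu Q_w(\mu)$, so
$$\Gamma(w)=Q_w(m)\,\Phi(\kappa_w),\qquad \Phi(\kappa)=\frac{2s(1-m\kappa)}{1+s\kappa}-m,\qquad\Phi''(\kappa)=\frac{4s^2(m+s)}{(1+s\kappa)^3}.$$
Both $Q_w(m)$ and $Q_w(m)\kappa_w$ are affine in $w$. Hence $\Gamma''(w)=Q_w(m)\Phi''(\kappa_w)(\partial_w\kappa_w)^2$. The function $\kappa_w$ is a ratio of affine functions with distinct endpoint values $1/(1+m)$ and $1/(1+\eta'+m)$, so $\Gamma''\ge c$. By uniform convergence this remains true for large $n$. It follows that
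$$\Gamma(0)+\Gamma(1)-\Gamma(\epsilon)-\Gamma(1-\epsilon)\ge c\epsilon,$$
and so $|\bar u_1'(1)|\ge c\epsilon$.

We next bound the information. Let $\pi$ have mean $\bar p$. The response is $r(P)=\mu+\varsigma(P-\bar p)$, where
$$\mu=m+s\Big\{\bar p\,\frac{Q_w(\mu)}{Q_w(m)}-1\Big\},\qquad\varsigma=s\,\frac{Q_w(\mu)}{Q_w(m)}.$$
By data processing, it suffices to bound the divergence between the two laws of $(\mu,\varsigma,\bar D)$.

The map $(m,s)\mapsto(\mu,\varsigma)$ is inverted by solving $m-\varsigma Q_w(m)/Q_w(\mu)=\mu-\varsigma\bar p$ for $m$. This equation, like the one for $\mu$, has derivative at least one in its unknown. By the implicit function theorem, the map and its inverse are smooth in all arguments, including $\bar p$ and $w$, with derivatives bounded uniformly in $n$. At $\bar p=1$ the map is the identity for every $w$. The image $\nu_w$ of the foreground density therefore satisfies
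$$\|\nu_w-\nu_{w'}\|_\infty\le C|\bar p-1|\,|w-w'|.$$

On the event $\bar D=1$, the foreground contributes the density $\frac14\{(1-\epsilon)\nu_\epsilon+\epsilon\nu_{1-\epsilon}\}$. This differs from $\frac14\nu_0$ by at most $C\epsilon|\bar p-1|$. Changing $w$ moves the map by only $O(\eta')$. So every $\nu_w$ is supported in the image of $\mathcal B_2$ under the map with $w=0$, where the background density is at least $c$. The event $\bar D=1+\eta'$ is symmetric. Hence
$$\mathrm{KL}\le\chi^2\le C\epsilon^2(\bar p-1)^2\le C\epsilon^2\delta^2.$$
Lemma 10 gives regret at least $c\min\{T\epsilon^2,\epsilon^{-2}\}\ge c\min\{Tv^2,\sqrt T\}$.

**Conclusion.** We have $\mathcal E(T)\le\sqrt{T/n}\,\log(e+T/n)+\min\{Tv^2,\sqrt T\}$. For $en\le T\le n^4$, the three steps prove the theorem. For $T<en$, the first summand is $O(1)$, so Steps 1 and 3 suffice. For $T>n^4$, we have $Tv^2\ge\sqrt T$, so Step 3 suffices. ∎

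### A.6 Proof of Proposition 6

Use the construction of Step 3 with $w=0$ in every state. Obtain law 1 from law 0 by shifting the foreground density by $\epsilon=\eta T^{-1/4}/2$ in the $s$ direction. By (16), $|\bar u_1'(1)|\ge c\epsilon$.

Under a point mass at $\bar p$, the data depend on the state only through $\mu$. The foreground density of $\mu$ is smooth in $(\mu,\bar p,\epsilon)$, and it does not depend on $\epsilon$ when $\bar p=1$. So it changes by at most $C\epsilon|\bar p-1|$ between the two laws. The foreground stays at distance at least $\eta/2$ from the boundary of $\mathcal B_2$. The background density of $\mu$ is therefore at least $c$ wherever a change occurs. Hence $\mathrm{KL}\le C\epsilon^2\delta^2$, and Lemma 10 gives regret at least $c\sqrt T$. ∎

### A.7 Proof of Proposition 7

Now $F'(p+y)=\Delta+F''(p)y+O(y^2)$ for all $y$. Since $\varphi$ is even, $\Delta_{h_0}=\Delta+O(1/n)$. By (10), level 0 has bias $O(v)$. In case 1 of the algorithm, run level 0 with probability $w=\min\{1,\sqrt{n/t}\}$ and report $\hat\Gamma_0/w$. Otherwise pay $p_t$ and report zero. The second moment is $O(1/w)$ and the cost is $O(w/n)$. So (13) holds without the logarithm, and the rest of A.3 is unchanged.

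For the lower bound, Steps 1 and 3 use only linear states, which can be extended smoothly, so they still apply. Replace Step 2 by two single linear states with $\bar D=1$, $m=\frac12$ and slopes $\bar s$ and $\bar s+\epsilon$, where $\epsilon=\eta(nT)^{-1/4}$. By (1), their equilibria differ by $O(\epsilon\delta)$. Their responses therefore differ by $O(\epsilon\delta)$ in $L^2(\pi)$, so $\mathrm{KL}\le Cn\epsilon^2\delta^2$. Lemma 10 gives regret at least $c\sqrt{T/n}$. ∎

## Appendix B: Proofs of Technical Results

### B.1 Proof of Lemma 8

Let $d=\mathbb E\bar D$. The function $\Theta$ has bounded $C^2$ norm on $\mathcal D\times[0,1]$. The vector $(\bar D,\hat\mu)$ has mean $(d,\mu)$ and variances $O(v)$. Taylor's theorem gives
$$\mathbb E\Psi(\Theta(\bar D,\hat\mu))=\Psi(\Theta(d,m))+O\big(\|\Psi\|_{C^2}(v+|\mu-m|)\big).$$
A second-order expansion of $Q,M,\partial_\mu Q,\partial_\mu G,\partial_\mu M$ in their first argument gives $(\kappa_a,B_a,M_a(m))=\Theta(d,m)+O(v)$. This proves the first claim.

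The function $\tilde B$ is the Bernstein polynomial of degree $N$ of $\mu\mapsto\mathbb E\Theta_2(\bar D,\mu)$. The finite-difference formula for its derivatives bounds its $C^2$ norm. The expansion above, with $\mu=m$, gives $\tilde B(m)=B_a+O(v)$. ∎

### B.2 Proof of Lemma 9

Consider first the limiting market with $\bar D=1$ and $f(x)=3x/4$. If $\pi$ has mean $\bar p$, then (1) reads $\mu(1+\mu)=3\bar p/4$. Hence $\mu\in[0.29,0.68]$, and the arguments $P/(1+\mu)$ of $f$ lie in $[0.29,1.17]\subset(\frac14,\frac54)$.

The utility of a fixed payment is $(3-p)S(p)$, where $S=\mu/(1+\mu)$ is concave in $p$ with positive derivative. It is therefore strongly concave on $J$. By (16), its maximizer is $1$.

Equation (1) has slope at least one in $\mu$, so $\mu_a(\pi)$ is close to its limiting value for central states, uniformly in $\pi$. Implicit differentiation expresses $u_a'$ and $u_a''$ continuously in terms of $f_a,Q_a,M_a$ and their first two derivatives. This proves every claim except (15), for small $\eta_0$ and large $n$.

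On the relevant range $|f_a''|\le\eta_0$, so (1) gives $|\mu_a(\pi)-\mu_a(\bar p)|\le C\eta_0\operatorname{Var}_\pi P$. Also $\int Pr\,d\pi=\bar p\,\mu_a(\pi)+\operatorname{Cov}_\pi(P,r(P))$. Since $r'\ge c$, the covariance is at least $c\operatorname{Var}_\pi P$. By (2),
$$u_a(\bar p)-u_a(\pi)\ge(c-C\eta_0)\operatorname{Var}_\pi P.$$
Averaging over $a$ and adding $\bar u(p^*)-\bar u(\bar p)\ge c(\bar p-p^*)^2$ proves (15). ∎

### B.3 Proof of Lemma 10

The optimal payments satisfy $p_0^*=1$ and $|p_1^*-1|\ge c\epsilon$. Put $V_i=\sum_t\int(P-p_i^*)^2d\pi_t$. By (15), the regret $\mathcal R_i$ under law $i$ is at least $c\,\mathbb E_iV_i$. On every path, $V_0+V_1\ge2\Lambda$, where $\Lambda=T(p_1^*-1)^2/4$.

By the chain rule, the divergence between the laws of the whole history is at most $K\,\mathbb E_0V_0\le CK\mathcal R_0$. If $\mathcal R_0\ge1/K$, we are done. Otherwise the divergence is at most $C$. The Bretagnolle–Huber inequality states that $\mathbb P_0(E)+\mathbb P_1(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}$ for every event $E$. Taking $E=\{V_0\ge\Lambda\}$ gives $\mathcal R_0+\mathcal R_1\ge c\Lambda\ge cT\epsilon^2$. ∎

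### B.4 Proof of Lemma 11

If $\delta=0$ the two laws coincide, so assume $\delta>0$. Norms of functions of $P$ are taken in $L^2(\pi)$. With $\lambda=q(\mu)/q(m)$, the equilibrium equation for type $j$ is
$$\Xi(m,\mu,\theta):=m-\mu+\int\gamma_j(\lambda P)\,d\pi=0.$$
Put $A=\lambda\int P\gamma_j'(\lambda P)\,d\pi\ge0$. Then
$$\partial_m\Xi=1+A\kappa(m),\qquad\partial_\mu\Xi=-1-A\kappa(\mu),\qquad\partial_\theta\Xi=j\int b(\lambda P-1)\,d\pi.\tag{18}$$
Since $\Xi(m,m,\theta)=O(\delta)$, both $\mu-m$ and $\lambda-1$ are $O(\delta)$.

From $|y\ell'|\le1$ we get $|\ell(y)-\ell(\delta)|\le\big|\log(|y|/\delta)\big|$. Using this for $|y|<\delta$ and monotonicity for $|y|\ge\delta$ gives $|y|\ell(y)\le|y|\ell(\delta)+\delta$. Hence
$$\|b(\lambda P-1)\|\le C\alpha\delta\{1+\ell(\delta)\},\qquad\text{where}\quad\ell(\delta)\le\tfrac12\log\Big(1+\frac1{n\delta^2}\Big).\tag{19}$$

**Case 1: $n\delta^2>1$.** Reveal $(j,m)$, which can only increase the divergence. By (18) and (19), $\partial_\theta\mu=O(\alpha\delta)$. So the response $r(P)=m+\gamma_j(\lambda P)$ satisfies $\|\partial_\theta r\|\le C\alpha\delta$. Since responses are bounded away from $0$ and $1$, the divergence of the $n$ observations is at most $Cn\alpha^2\delta^2$.

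**Case 2: $n\delta^2\le1$.** Reveal only $\mu$. For large $n$, types $\pm1$ have $\mu\in\mathcal M=[\frac12-\frac{3\eta}2,\frac12+\frac{3\eta}2]$, so the laws agree outside $\mathcal M$. For $\mu\in\mathcal M$, solve $\Xi=0$ for $m$, and write $\lambda_j$ and $r_j$ for the resulting ratio and response of type $j$. A dot denotes a derivative in $\theta$ at fixed $\mu$. By (18) and $|b'|\le5\epsilon$, both $\dot m$ and $\dot\lambda_j$ are $O(\epsilon\delta)$, and $\dot A=O(\epsilon)$.

*The density of $\mu$.* By (18),
$$\frac{\partial m}{\partial\mu}=1+\frac{A\{\kappa(\mu)-\kappa(m)\}}{1+A\kappa(m)}.$$
This is $1+O(\delta)$ and has $\theta$-derivative $O(\epsilon\delta)$. So the density $g_j$ of $\mu$ under type $j$ satisfies, on $\mathcal M$,
$$g_0\ge c,\qquad g_{\pm1}=g(\mu)+O(\delta),\qquad\dot g_{\pm1}=O(\epsilon\delta).\tag{20}$$
Neither $g_0$ nor $r_0$ depends on $\theta$.

*The responses.* Let a superscript $\circ$ denote centering under $\pi$. Since $\int r_j\,d\pi=\mu$, we have $r_j=\mu+\gamma_j(\lambda_jP)^\circ$. Thus $\|r_j-r_0\|\le C\delta$ and
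$$\dot r_j=j\,b(\lambda_jP-1)^\circ+\dot\lambda_j\{P\gamma_j'(\lambda_jP)\}^\circ.$$
The function in braces is Lipschitz, so the last term has norm $O(\epsilon\delta^2)$. By (17) this is $O(\alpha\delta)$. Then (19) gives
$$\|\dot r_j\|\le C\alpha\delta\{1+\ell(\delta)\}.\tag{21}$$

The logarithm cancels when the two types are added. Write $b(y)=\alpha\ell(\delta)y+e(y)$, so that $|e'(y)|\le\alpha\{1+|\log(|y|/\delta)|\}$. The linear part contributes $\alpha\ell(\delta)(\lambda_1-\lambda_{-1})P^\circ$ to $\dot r_1+\dot r_{-1}$, and this has norm $O(\epsilon\delta^2)=O(\alpha\delta)$. Both points $\lambda_{\pm1}P-1$ lie within $C\delta$ of $P-1$. Integrating $e'$ between them gives
$$|e(\lambda_1P-1)-e(\lambda_{-1}P-1)|\le C\alpha(\delta+|P-1|).$$
Therefore
$$\|\dot r_1+\dot r_{-1}\|\le C\alpha\delta.\tag{22}$$

*The likelihood.* Given $\mu$, take the law of the data under type 0 as the reference measure. Norms and inner products of functions of the data refer to it. The likelihood ratio of type $j$ is $\mathcal L_j=\prod_i\{1+x_j(P_i,Z_i)\}$, where
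$$x_j(P,Z)=\frac{\{r_j(P)-r_0(P)\}\{Z-r_0(P)\}}{r_0(P)\{1-r_0(P)\}}.$$
Both $x_j$ and $\dot x_j$ have mean zero, and $\|x_j\|^2\le C\delta^2\le C/n$. Hence $\|\mathcal L_j\|\le C$. Write $\dot{\mathcal L}_j=\sum_i\dot x_j(P_i,Z_i)+\mathcal N_j$. By independence across suppliers, the two summands are orthogonal, and
$$\|\mathcal N_j\|^2=n\|\dot x_j\|^2\big\{(1+\|x_j\|^2)^{n-1}-1\big\}+n(n-1)\langle x_j,\dot x_j\rangle^2(1+\|x_j\|^2)^{n-2}\le Cn^2\delta^2\|\dot r_j\|^2.$$

The joint density of $\mu$ and the data is $\rho_\theta=\frac13(g_0+g_1\mathcal L_1+g_{-1}\mathcal L_{-1})\ge c$. Differentiating and using (20),
$$\|\dot\rho_\theta\|^2\le C\Big\{\epsilon^2\delta^2+n\|\dot r_1+\dot r_{-1}\|^2+n^2\delta^2\max_j\|\dot r_j\|^2\Big\}.$$
The last term also absorbs the contribution of $g_1-g_{-1}=O(\delta)$.

Each of the three terms is $O(n\alpha^2\delta^2)$. For the first, use (17). For the second, use (22). For the third, use (21) together with $n\delta^2\{1+\ell(\delta)\}^2\le C$, which follows from (19) and $n\delta^2\le1$. We conclude that
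$$\mathrm{KL}\le\chi^2\le C\int_{\mathcal M}\|\rho_1-\rho_0\|^2d\mu\le C\int_{\mathcal M}\int_0^1\|\dot\rho_\theta\|^2\,d\theta\,d\mu\le Cn\alpha^2\delta^2.\qquad∎$$
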